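# THE COMPLEXITY OF PRE-INVEX PROGRAMMING AND THE KAKEYA PROBLEM

Claude

*Autonomous unpublished manuscript*

It is shown that a Lipschitz pre-invex program on a known compact set, in at most three variables, can be solved to accuracy $\varepsilon$ by a randomised method using $O(\varepsilon^{-\gamma})$ function values, for any fixed $\gamma>0$. The kernel is arbitrary and is not known to the method. The proof rests on the Kakeya theorem of Wang and Zahl. Lower bounds are given for deterministic methods, for many variables, and in terms of Nikodym sets.

## 1. Introduction

Let $S$ be a compact subset of the unit ball of $\mathbb R^n$, and let $K$ be a closed convex cone in a real normed space $Y$. Following Weir and Jeyakumar [**14**] (see also Ben-Israel and Mond [**2**]), $g\colon S\to Y$ is called *$K$-pre-invex*, with kernel $\eta$, if for all $x,y\in S$ and $0\leqslant\lambda\leqslant1$ the point $y+\lambda\eta(x,y)$ lies in $S$ and

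$$\lambda g(x)+(1-\lambda)g(y)-g(y+\lambda\eta(x,y))\in K.\tag{1.1}$$

When $K=\mathbb R_+$ the function is called *pre-invex*. Consider the program

(P) minimise $f(x)$ subject to $x\in S$, $-g(x)\in K$,

where $f$ is pre-invex and $g$ is $K$-pre-invex with the same kernel. We assume throughout that (P) is feasible, with value $f^*$, and that $f$ and $g$ are 1-Lipschitz. Put $h(x)=\operatorname{dist}(-g(x),K)$. An *$\varepsilon$-solution* is a point $x\in S$ with $f(x)\leqslant f^*+\varepsilon$ and $h(x)\leqslant\varepsilon$. A *method* knows $S$ and may evaluate $f$ and $h$ at points of its choice, but knows nothing of $\eta$. Only evaluations are counted.

In [**14**] the saddlepoint, Kuhn-Tucker and duality theorems of convex programming were carried over to (P). We ask whether ease of solution carries over as well. In fixed dimension a convex program needs only a power of $\log(1/\varepsilon)$ evaluations, while a general Lipschitz function needs order $\varepsilon^{-n}$ (see Nemirovsky and Yudin [**10**]).

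The known rates for related classes depend on further structure. Barik, Sra and Honorio [**1**] treat smooth invex programs whose kernel is known and satisfies a triangle inequality. Fatkhullin, He and Hu [**4**] assume convexity after a change of variables, and Liu et al. [**9**] assume smoothness and a gradient which aims towards the nearest minimiser. The closest result is that of Lee and Valiant [**8**], who minimise star-convex functions with a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$. The following observation explains its relation to pre-invexity.

THEOREM 1.1. *Let $\varphi\colon S\to\mathbb R$ have minimum $0$. Then $\varphi$ is pre-invex for some kernel if and only if for each $y\in S$ there is a segment $[y,z]\subseteq S$ with*

$$\varphi(y+\lambda(z-y))\leqslant(1-\lambda)\varphi(y),\qquad 0\leqslant\lambda\leqslant1.\tag{1.2}$$

PROOF: Given $\eta$, take $z=y+\eta(x^*,y)$, where $x^*$ is a minimiser. Conversely, take $\eta(x,y)=(1-\varphi(x)/\varphi(y))(z-y)$ if $\varphi(x)<\varphi(y)$, and $\eta(x,y)=0$ otherwise. ∎

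Star-convexity is the case in which $z$ does not depend on $y$, and the cutting planes of [**8**] rely on this common centre. A pre-invex function need have no centre, and its sublevel sets may be unions of very many thin tubes in unrelated directions. One can halve $\varphi$ by trying every direction from $y$, to within an angle of order $\varepsilon$, and a geometric sequence of lengths. This costs $\varepsilon^{1-n}$ evaluations, apart from logarithms. We know of no better earlier bound for the whole class, even in the plane. Our main result is the following.

THEOREM 1.2. *Let $n\leqslant3$ and $\gamma>0$. There is a randomised method which finds an $\varepsilon$-solution of (P), with probability at least $2/3$, in $O_\gamma(\varepsilon^{-\gamma})$ evaluations. For $n>3$ the same holds with $O_{n,\gamma}(\varepsilon^{3-n-\gamma})$ evaluations.*

No differentiability, constraint qualification or regularity of $\eta$ is required, and $S$ need not be convex. The proof uses compactness and gives no explicit constants.

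Call a compact set $\Sigma\subset\mathbb R^n$ a *Nikodym set* if each point of some non-empty open set lies on a line which has a unit segment in $\Sigma$.

THEOREM 1.3. *Let $n\geqslant2$, let $S$ be the unit ball, and let (P) have no constraint $g$.*

(i) *For small $\varepsilon$, every deterministic method needs at least $c_n\varepsilon^{1-n}$ evaluations in the worst case, where $c_n>0$.*

(ii) *For $\varepsilon=10^{-3}$, every randomised method with success probability $2/3$ needs at least $\frac13e^{n/650}-1$ evaluations in the worst case.*

(iii) *If $O(\varepsilon^{-\rho})$ evaluations suffice for such a randomised method, then every Nikodym set in $\mathbb R^n$ has lower Minkowski dimension at least $n-\rho$.*

Thus in three variables randomisation lowers the exponent from $2$ to $0$. By (iii), Theorem 1.2 implies that Nikodym sets in $\mathbb R^3$ have Minkowski dimension $3$. This is a known consequence of the work of Wang and Zahl [**13**], and it explains why their theorem enters the proof. We do not decide whether the exponent is $0$ for $n\geqslant4$.

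## 2. Convex sets and covering

In this section and the next, all objects depend on a number $\delta$ which runs through a sequence tending to $0$. Limits are taken along a fixed free ultrafilter, and assertions are made for a set of $\delta$ belonging to it. The *exponent* of $a>0$ is $\lim\log a/\log(1/\delta)$.

We write $a\lessapprox b$, $a\approx b$ or $a\ll b$ when the exponent of $a/b$ is non-positive, zero or negative respectively. For a family of objects these relations are meant uniformly. The symbol $\lesssim$ allows only a constant factor.

LEMMA 2.1. *Suppose that for each $\delta$ there is a set of objects, each with a cost and with a size at most $\delta^{-O(1)}$. Suppose that some choice of cost $\lessapprox1$ has size at least $\delta^{O(1)}$. Then among the choices of cost $\lessapprox1$ there is one whose size $s$ has the largest exponent. Moreover, for each $\beta>0$ there is $\alpha>0$ such that all objects of cost at most $\delta^{-\alpha}$ have size less than $\delta^{-\beta}s$.*

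PROOF: Let $s_k$ be the supremum of the sizes at cost at most $\delta^{-1/k}$. The exponents of the $s_k$ decrease to a limit $e$, which bounds the exponent of every choice of cost $\lessapprox1$. Let $k(\delta)$ be the largest $k\leqslant1/\delta$ with $s_k\geqslant\delta^{1/k-e}$. Then $k(\delta)\to\infty$, so an object of cost at most $\delta^{-1/k(\delta)}$ and size at least $s_{k(\delta)}/2$ attains $e$. For the last assertion take $\alpha=1/k$ with $k$ large. ∎

All convex bodies considered lie in $\mathbb R^3$, within $\delta^{-O(1)}$ of the origin, and contain a ball of radius $\delta^{O(1)}$. Write $|B|$ for volume, $B^\circ=B-B$, and $d(F,B)=|F\cap B|/|B|$. A set $F$ is *dense* in $B$ if $d(F,B)\approx1$. Dilates of ellipsoids are taken about their centres.

Fix a maximal family $\mathcal E$ of ellipsoids, no two of which satisfy both $B\subseteq\frac{11}{10}B'$ and $B'\subseteq\frac{11}{10}B$. By John's theorem each convex body lies in a member of $\mathcal E$ of comparable volume and diameter. A convex body $V$ contains $O(\Lambda^9)$ members of volume at least $|V|/\Lambda$, since after an affine normalisation of $V$ their nine parameters are separated by $\gtrsim1/\Lambda$.

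We shall use two averaging inequalities. If $0<t\leqslant1$ and $D=tV^\circ$, then

$$|\{z\in F\cap V: d(F,z+D)<\mu\}|\lesssim\mu|V|.\tag{2.1}$$

Indeed $V$ is covered by $O(t^{-3})$ translates of $D/2$, and a translate containing such a point $z$ meets $F$ in volume less than $\mu|D|$.

Next, let $D$ be a symmetric convex body, let $A\subseteq B$, and suppose that $d(F,z+D)\geqslant\mu$ for all $z\in A$. Then

$$d(F,B+D)\gtrsim\mu\,d(A,B).\tag{2.2}$$

For Fubini's theorem gives $\mu|A||D|\leqslant|F\cap(B+D)|\max_w|B\cap(w+D)|$, and the maximum is $\lesssim|B||D|/|B+D|$ by the inequality of Rogers and Shephard [**11**].

An *$a$-tube* is the $a$-neighbourhood of a unit segment. The following theorem is due to Wang and Zahl [**13**]; we use the form given in [**5**, Theorem 1.1].

THEOREM 2.2. *For each $\beta>0$ there is $\nu>0$ such that the following holds for small $a$. Let $\mathbb T$ be a finite family of $a$-tubes in $\mathbb R^3$ with $\sum_{T\subseteq V}|T|\leqslant a^{-\nu}|V|$ for every convex $V$. If $d(F,T)\geqslant a^\nu$ for all $T\in\mathbb T$, then $|F|\geqslant a^\beta\sum|T|$.*

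A *cover* of a family $\mathcal B$ is a finite family of convex bodies such that each member of $\mathcal B$ lies in one of them. Let $\operatorname{cont}\mathcal B$ be the infimum of the total volumes of covers. If the members of $\mathcal B$ have diameter at most $\ell$, we may take the covering bodies to have diameter at most $6\ell$, at the cost of a factor $27$. To do so, intersect them with the tripled cubes of a grid of side $\ell$.

The next result is a dual form of Theorem 2.2. It is close to the factoring argument used for tube doubling in [**13**, Section 12].

THEOREM 2.3. *If $F$ is dense in every member of a family $\mathcal B$ of convex bodies, then $\operatorname{cont}\mathcal B\lessapprox|F|$.*

PROOF: We may assume $\mathcal B\subseteq\mathcal E$, so that $\mathcal B$ has $\delta^{-O(1)}$ members. Chvátal's analysis of greedy covering [**3**] gives weights $p_B\geqslant0$ with

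$$\sum_{B\subseteq V}p_B\leqslant|V|\ \text{ for all convex }V,\qquad\sum p_B\geqslant\frac{\operatorname{cont}\mathcal B}{1+\log\#\mathcal B}.$$

We must show $\sum p_B\lessapprox|F|$. Losing a power of a logarithm, assume that the semi-axes of each $B$ lie in $[a,2a]$, $[b,2b]$, $[\ell,2\ell]$, where $a\leqslant b\leqslant\ell$. Group the ellipsoids according to the grid cube of side $\ell$ containing the centre. The unions of the groups have bounded overlap, so we may treat one group and rescale to $\ell=1$. If $a\approx1$, then $\sum p_B\lesssim1\lessapprox|F|$. So let $a\ll1$.

Choose $y$ uniformly in $2B$ and, independently, $w$ uniformly in $\{w\in B^\circ:|w|\geqslant1\}$. Let $T_B$ be the $a$-tube with centre $y$ and direction $w$. Each $z\in B$ satisfies $z+\frac12B^\circ\subseteq2B$, and so lies in $T_B$ with probability $\gtrsim a^2/|B|$. Hence $F$ is dense in $T_B$ with probability $\approx1$.

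Let $V$ be a convex body containing an $a$-tube, and put $u_B=d(V^\circ,B^\circ)$. The event $T_B\subseteq V$ forces $y\in V$ and $w\in4V^\circ$, so its probability is $\lesssim u_B^2$. If this probability is positive and $u_B\geqslant u$, then $2B$ meets $V$ and $B^\circ\subseteq O(1/u)V^\circ$. All such $B$ therefore lie in the intersection of a bounded ball with one translate of $O(1/u)V^\circ$. Since $V^\circ$ contains a unit segment, this intersection has volume $\lesssim|V|/u^2$. Summing over dyadic $u$ gives

$$\sum_Bp_B\Pr(T_B\subseteq V)\lesssim|V|\log(1/\delta).$$

For each $B$ take a Poisson number, with mean $p_B/a^2$, of independent copies of $T_B$. Let $\mathbb T$ consist of those in which $F$ is dense. By Chernoff's inequality, applied to the $\delta^{-O(1)}$ relevant members of $\mathcal E$, with high probability $\sum_{T\subseteq V}|T|\lesssim|V|\log(1/\delta)$ for all convex $V$.

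If the mean of $\#\mathbb T$ is below $10$, then $\sum p_B\lessapprox a^2\lessapprox|F|$. Otherwise $a^2\#\mathbb T\gtrapprox\sum p_B$ with probability at least $1/2$, and Theorem 2.2 gives the result. ∎

LEMMA 2.4. *There is a constant $C_0$ such that for each $\lambda\approx1$ there is $\kappa\approx1$ with the following property. Let $\mathcal B$ be a non-empty family of convex bodies contained in a convex body $V$, with $d(F,B)\geqslant\lambda$ and $2\leqslant\Lambda\leqslant|V|/|B|$ for all $B\in\mathcal B$. Then some $B\in\mathcal B$ lies in a member $B'$ of $\mathcal E$ with*

$$\Lambda\leqslant\frac{|B'|}{|B|}\leqslant C_0\Lambda,\qquad\operatorname{diam}B'\leqslant C_0\operatorname{diam}V,\qquad d(F,B')\geqslant\kappa\frac{\operatorname{cont}\mathcal B}{|V|}.$$

PROOF: Let $t$ run through the powers of two between $\delta^{O(1)}$ and $1$. For each $B$, one of these values gives $\Lambda|B|\leqslant|B+tV^\circ|\leqslant8\Lambda|B|$.

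Call $z\in F\cap V$ *poor* if $d(F,z+tV^\circ)<\mu$ for some $t$. By (2.1) the poor points have volume $\lessapprox\mu|V|$. If they had density at least $\lambda/2$ in every $B$, Theorem 2.3 would give $\operatorname{cont}\mathcal B\lessapprox\mu|V|$, with a factor depending only on $\lambda$. So for a suitable $\mu\approx\operatorname{cont}\mathcal B/|V|$, the other points of $F$ have density at least $\lambda/2$ in some $B$. Apply (2.2), and enlarge $B+tV^\circ$ to a member of $\mathcal E$. ∎

## 3. Pre-invex programs and random search

In this section we prove Theorem 1.2. It will be deduced from a search theorem in which the sets $E_i$ stand for sublevel sets.

A *cube* now means a closed cube of the grid of side $\delta$ in $\mathbb R^3$. Put $J=\lceil\log_2(1/\delta)\rceil$. Let $E_1\subseteq\dots\subseteq E_J$ and $G$ be unions of cubes in the ball of radius $2$, with the following property.

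(H) *For $i<J$, each cube of $E_i$ contains the initial point of a segment such that all cubes meeting the segment belong to $E_{i+1}$, and all cubes meeting its last quarter belong to $G$.*

A *query* reveals which of these sets contain a given cube. One cube of $E_1$ is known at the start.

THEOREM 3.1. *Assume (H), and let $0<\gamma<1$ and $\delta<\delta_0(\gamma)$. There is a randomised procedure which finds a cube of $G$ with probability at least $\delta^\gamma$, using $\delta^{-C\gamma}$ queries, where $C$ is absolute.*

The procedure grows ellipsoids in which a set $E_i$ is dense, and uses them to make long moves. To analyse it we consider the largest set over which it can spread its current point. Maximality will force the ellipsoids competing at a typical point to be few. They can then be followed from scale to scale along the unknown segments, and this prevents a random walk from being trapped away from $G$.

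**The procedure.** Put $N=\lceil\delta^{-\gamma}\rceil$. Retain only the members of $\mathcal E$ which contain a ball of radius $\delta^{10}$ and lie within $\delta^{-10}$ of the origin, and order them. All members needed below lie in this range. Call $B$ and $B'$ *near* if

$$|\operatorname{conv}(B\cup B')|\leqslant N\min(|B|,|B'|).$$

For each $i$ and $B$, estimate $d(E_i,B)$ from $N^3$ random points when it is first needed, and keep the estimate. By Hoeffding's inequality, with probability at least $1/2$ all the estimates are within $1/N$ of the true values.

Fix a level $i$, and denote its estimates by $\tilde d(B)$. Let $\mathcal S(\sigma,\ell,\lambda,\mu,\Lambda)$ consist of those $B\in\mathcal E$ with

$$\sigma\leqslant|B|\leqslant2\sigma,\qquad\operatorname{diam}B\leqslant\ell,\qquad\tilde d(B)\geqslant\lambda$$

which lie in no $B'\in\mathcal E$ satisfying

$$\Lambda\leqslant|B'|/|B|\leqslant C_0\Lambda,\qquad\operatorname{diam}B'\leqslant6C_0\ell,\qquad\tilde d(B')\geqslant\mu.\tag{3.1}$$

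A *search* from $x\in E_i$ starts with a member $B$ of least volume containing the ball of radius $2\delta$ about $x$. It takes at most $J$ steps, and before each it stops with probability $1/2$. For a step it chooses $\sigma,\ell,\lambda,\mu\in[\delta^{40},\delta^{-40}]$ and $\Lambda\in[1,N]$ uniformly among the powers of two. It then performs one of the following, chosen at random.

(a) Replace $B$ by the first $B'\in\mathcal E$ near $B$ which contains $x+\Lambda(B-x)$ and has $|B'|\geqslant\sigma$, $\operatorname{diam}B'\leqslant\ell$ and $\tilde d(B')\geqslant\lambda$.

(b) Replace $B$ by a uniformly chosen member of $\mathcal S(\sigma,\ell,\lambda,\mu,\Lambda)$ which contains $x$ and is near $B$.

If there is no candidate, $B$ is kept. Let $p(x,B)$ be the probability that the search ends at $B$. If one step leads from $B$ to $B'$ with probability $r$, then

$$p(x,B')\geqslant\tfrac12r\,(p(x,B)-\delta),\tag{3.2}$$

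since all $J$ steps are used with probability at most $\delta$.

A *jump* from $x$ runs a search, chooses $y$ uniformly in the resulting ellipsoid, and moves to $y$ if $y\in E_i$. A *checked jump* moves only if, in addition, a fresh search from $y$ ends at the same ellipsoid. Its transition density on $E_i$,

$$q(x,y)=\sum_Bp(x,B)p(y,B)/|B|,$$

is symmetric, so it defines a self-adjoint Markov operator $R$ on $L^2(E_i)$. Let $\Pi$ be the operator which resamples a point uniformly in its cube. A *walk* consists of $N$ steps of the chain $P=\frac12\Pi(I+R)\Pi$.

The procedure chooses $x_0$ uniformly in the known cube and makes $J$ moves. Each move is a jump or a walk at some level $i$, both chosen at random, and is void if the current point is outside $E_i$. The procedure succeeds if one of the resulting points $x_j$ lies in $G$. Each ellipsoid is near $N^{O(1)}$ others, and each test (3.1) involves $N^{O(1)}$ ellipsoids. So $N^{O(1)}$ queries are used in all.

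**The analysis.** Suppose that Theorem 3.1 is false. Then there is a sequence of instances with $\delta\to0$, and of accurate estimates, for which the probability of success is $\ll1$. We fix these, and let $\pi_j$ be the density of $x_j$.

Call $A$ *attainable* if $A\subseteq E_i$ and $\pi_j\gtrapprox1/|A|$ on $A$, for some $i,j$ with $2^{i+j}\approx1$. Such indices are $o(J)$, so further levels and moves are available. The known cube is attainable. By Lemma 2.1 there is an attainable set $A_0\subseteq E_i$ whose volume $v$ has the largest exponent. From now on $E=E_{i+1}$, and all searches and moves are at level $i+1$.

LEMMA 3.2. *Let $\nu$ be a probability density on $E$ with $\nu\lessapprox\pi_j$, where $2^j\approx1$. Then some set of volume $\lessapprox v$ carries at least half the mass of $\nu$.*

PROOF: Choose $\theta$ so that $\{\nu\geqslant\theta\}$ and $\{\nu\leqslant\theta\}$ both have mass at least $1/2$. The first set has volume at most $1/\theta$, so we may suppose $\theta<1/v$. Values of $\nu$ below a small constant carry mass at most $1/4$. The rest of the second set splits into $O(\log(1/\delta))$ dyadic level sets, one of which has mass $\approx1$. This one is attainable and has volume $\gtrapprox1/\theta$. Hence $1/\theta\lessapprox v$. ∎

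A *field* is a measurable map $x\mapsto W(x)\in\mathcal E$, with $x\in W(x)$, defined on an attainable subset of $E$ of volume $\approx v$. A *refinement* is a subset of the domain which still has volume $\approx v$. We always refine so that each semi-axis of $W(x)$ is constant to within a factor $2$, and we then write $|W|$ and $\operatorname{diam}W$. A field $W$ is called

- *full* if $E$ is dense in each $W(x)$;
- *found* if $p(x,W(x))\approx1$;
- *tight* if its distinct values have total volume $\lessapprox v$;
- *stable* if it is full and, for some fixed $\zeta>0$, every full field $W'\supseteq W$ on a refinement, with $\operatorname{diam}W'\approx\operatorname{diam}W$ and $|W'(x)|\leqslant\delta^{-\zeta}|W(x)|$, has $|W'|\approx|W|$.

These properties pass to refinements. A tight field can be refined so that each fibre $\{x:W(x)=B\}$ is dense in its value $B$, by discarding the fibres whose density is less than half the mean. It is then full.

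LEMMA 3.3. *Let $W$ be stable and let $0<\beta<\zeta$. Then the following hold on every refinement, for all sufficiently small fixed $\alpha>0$.*

(i) *If a field $W'\supseteq W$ has $|W'|\ll\delta^{-\zeta}|W|$, $\operatorname{diam}W'\lessapprox\delta^{-\alpha}\operatorname{diam}W$ and $d(E,W')\gtrapprox\delta^\alpha$, then $|W'|\ll\delta^{-\beta}|W|$.*

(ii) *If convex bodies $W^+(x)\supseteq W(x)$ have volume $\gtrapprox\delta^{-\beta}|W|$ and diameter $\lessapprox\delta^{-\alpha}\operatorname{diam}W$, then $\operatorname{cont}\{W^+(x)\}\gg\delta^{-\alpha}v$.*

PROOF: Call $x$ exceptional if $W(x)$ lies in some $B'\in\mathcal E$ with

$$\delta^{-\beta/2}\leqslant|B'|/|W(x)|\leqslant\delta^{-\zeta},\qquad\operatorname{diam}B'\leqslant\delta^{-2\alpha}\operatorname{diam}W(x),\qquad d(E,B')\geqslant\delta^{2\alpha}.$$

Apply Lemma 2.1 to enlargements of $W$, by volume ratios at most $\delta^{-\zeta}$, on subsets $X'$ of the domain. Take the size to be the least volume ratio. Take the cost to be the largest of $v/|X'|$, the diameter ratios and the reciprocal densities. Stability then shows that, for small $\alpha$, the exceptional points have volume at most $\delta^{2\alpha}v$. This proves (i).

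Suppose that (ii) fails, and discard the exceptional points. Cover the remaining $W^+(x)$ by bodies $V$ of diameter $\lessapprox\delta^{-\alpha}\operatorname{diam}W$ and total volume $\lessapprox\delta^{-\alpha}v$, each containing some $W^+(x)$. Let $\mathcal W_V$ be the set of remaining values of $W$ lying in $V$.

Since $x\in W(x)$, we have $\sum_V\operatorname{cont}\mathcal W_V\gtrapprox v$. So $\operatorname{cont}\mathcal W_V\gtrapprox\delta^\alpha|V|$ for some $V$. Lemma 2.4, with $\Lambda=\delta^{-\beta/2}$, now shows that a remaining point is exceptional, a contradiction. ∎

LEMMA 3.4. *Let $B$ be a found field and $W$ a stable field on the same domain $X$, with $W(x)$ near $B(x)$. Then $W$ is found and tight on a refinement.*

PROOF: After refining, choose powers of two $\sigma$, $\ell\approx\operatorname{diam}W$ and $\lambda\approx1$ so that the values of $W$ satisfy the first three conditions defining $\mathcal S$. Let $\kappa$ correspond to $\lambda/2$ in Lemma 2.4, and choose a power of two $\mu\approx1$ below $\min(\lambda,\kappa/54)$.

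For each $x$ take the largest ratio $|B'|/|W(x)|\leqslant\delta^{-\zeta}$ among members $B'\supseteq W(x)$ satisfying the last two conditions of (3.1). Refine so that this ratio is constant to within a factor $2$. By stability it is $\approx1$. For a larger power of two $\Lambda\approx1$, all values of $W$ therefore lie in $\mathcal S=\mathcal S(\sigma,\ell,\lambda,\mu,\Lambda)$.

We claim that

$$\sum_{B'\in\mathcal S'}|B'|\lessapprox\operatorname{cont}\mathcal S'\qquad\text{for all }\mathcal S'\subseteq\mathcal S.\tag{3.3}$$

Write $\mathcal S_V$ for the members lying in $V$. Let $V$ maximise $\Delta=\#\mathcal S_V/|V|$ among convex bodies of diameter at most $6\ell$. Then $\#\mathcal S'\leqslant27\Delta\operatorname{cont}\mathcal S'$ for all $\mathcal S'$, and in particular $\operatorname{cont}\mathcal S_V\geqslant|V|/27$. If $|V|\geqslant2\Lambda\sigma$, Lemma 2.4 would give an enlargement satisfying (3.1). So $|V|<2\Lambda\sigma$, whence $\Delta\lesssim\Lambda^9/\sigma$. This proves (3.3).

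Let $L(x)$ be the set of members of $\mathcal S$ which contain $x$ and are near $B(x)$. It includes $W(x)$. Refine so that $m\leqslant\#L(x)\leqslant2m$. Choose $x$ uniformly in $X$, then $B'$ uniformly in $L(x)$, then $y$ uniformly in $E\cap B'$. By (3.2) and step (b), a jump reproduces this experiment up to a factor $\approx1$. So Lemma 3.2 applies to $y$, and gives a set $F\subseteq E$ with $|F|\lessapprox v$ and $\Pr(y\in F)\geqslant1/2$.

Let $\mathcal S'$ consist of the $B'\in\mathcal S$ with $|F\cap B'|\geqslant|E\cap B'|/4$. Then $\Pr(B'\in\mathcal S')\geqslant1/4$. By (3.3) and Theorem 2.3,

$$\tfrac14m|X|\leqslant\int_X\#(L(x)\cap\mathcal S')\,dx\leqslant\sum_{B'\in\mathcal S'}|B'|\lessapprox|F|\lessapprox v.$$

Hence $m\approx1$, and $W$ is found. We may therefore repeat the experiment with $L(x)=\{W(x)\}$. This shows that $W$ is tight on a quarter of its domain. ∎

The next theorem is the central step. It says that the search can discover any tight field, however long its values.

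THEOREM 3.5. *Let $Z$ be a tight field whose values contain balls of radius $\delta$ and have diameter $\lessapprox1$. Then on a refinement there is a found, tight, stable field $W\supseteq Z$ with $\operatorname{diam}W\approx\operatorname{diam}Z$.*

PROOF: Let $L$ be the largest diameter of a value of $Z$. Consider numbers $t\leqslant1$ and found, full fields $W$ on refinements such that

$$W(x)\supseteq x+tZ(x)^\circ,\qquad\operatorname{diam}W\approx tL.\tag{3.4}$$

The initial ellipsoid of the search gives an example, with $t=\delta/L$. By Lemma 2.1 choose $t$ with the largest exponent. If $t\approx1$, one step (a) allows us to take $t=1$.

For this $t$, choose $W$ so that $|W|$ has the largest exponent. If $W$ had a larger full enlargement of the kind excluded in the definition of stability, with $\zeta=\gamma$, then step (a) with $\Lambda=1$ would find one. So $W$ is stable, and by Lemma 3.4 we may suppose it tight. If $t=1$ we are done.

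Suppose that $t\ll1$, and put $\ell=tL$. In Lemma 3.3 let $\alpha\leqslant\gamma/2$ correspond to $\beta=\gamma/4$, and let $\alpha'$ correspond to $\beta=\alpha/4$. Put

$$\Lambda=\delta^{-\alpha/4},\qquad M=\delta^{-\theta},$$

where $0<\theta\leqslant\min(\alpha/4,\alpha'/3)$ is fixed so small that $Mt\leqslant1$. We shall obtain (3.4) with $Mt$ in place of $t$, which is a contradiction.

*Step 1: nearby values of $W$ are aligned.* Write $x\sim x'$ if $Z(x)=Z(x')$ and $x-x'\in MtZ(x)^\circ$. Let the two smaller semi-axes of $W$ be comparable to $a\leqslant b$. The largest is $\approx\ell$.

If $x\sim x'$, then by (3.4) the bodies $W(x)^\circ$ and $W(x')^\circ$ contain a common vector of length at least $\ell/2$. Both lie within distance $\lessapprox b$ of the line it spans. So $W(x')^\circ$ has width $\lessapprox\ell$ along the major axis of $W(x)$, and width $\lessapprox b$ along the middle axis. Call $x$ *bad* if, for some $x'\sim x$, its width along the minor axis is at least $\Lambda a$.

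Suppose that the bad points form a refinement. Restrict to them, and refine so that the fibres of $W$ are dense. For each such $x$ put $D_x=x+sW(x')^\circ$, with $s\leqslant1$ chosen to make the last width exactly $\Lambda a$.

Let $F$ be the union of the dilates $5MB$ over all values $B$ which $W$ had before this restriction. Then $|F|\lessapprox M^3v$, and

$$D_x\subseteq x'+(M+1)W(x')^\circ\subseteq F.$$

For each remaining value $B$ there is a box $B^+$, with the same centre and axes and with sides $\approx\Lambda a$, $b$, $\ell$, which contains $B$ and all $D_x$ with $W(x)=B$.

By Theorem 2.3 these $D_x$ have a cover by bodies $V$ with $\sum|V|\lessapprox|F\cap B^+|$. Each $V$ may be assumed to contain some $D_x$, so it has width at least $\Lambda a$ along the minor axis of $B$. Its sections perpendicular to that axis then have area at most $3|V|/(\Lambda a)$, and so $|V\cap B|\lesssim|V|/\Lambda$. Since the $V$ cover the fibre of $B$,

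$$|B^+|\approx\Lambda|B|\lessapprox\Lambda\sum|V\cap B|\lessapprox|F\cap B^+|.$$

Thus $F$ is dense in each $B^+$, and Theorem 2.3 gives $\operatorname{cont}\{B^+\}\lessapprox M^3v\leqslant\delta^{-\alpha'}v$. This contradicts Lemma 3.3(ii).

We may therefore discard the bad points. Then, for some $\Lambda_1\approx\Lambda$,

$$W(x)^\circ\subseteq\Lambda_1W(x')^\circ\qquad\text{whenever }x\sim x'.\tag{3.5}$$

*Step 2: a longer full field.* Refine so that the fibres of $Z$ are dense. By (2.1), for at least half of the points $x$ the set $\{x':x'\sim x\}$ is dense in $x+MtZ(x)^\circ$. For these points put

$$T(x)=x+MtZ(x)^\circ+\Lambda_1^{-1}W(x)^\circ.$$

By (3.5), $x'+\Lambda_1^{-1}W(x)^\circ\subseteq3W(x')$ whenever $x'\sim x$. Hence, by (2.2), the union of all the ellipsoids $3W(x')$ is dense in $T(x)$. This union has volume $\lessapprox v$. Theorem 2.3 therefore gives a tight field $V(x)\supseteq T(x)$ with $\operatorname{diam}V\approx M\ell$, and we refine it to be full.

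The bodies $2\Lambda_1V(x)$ contain $W(x)$. They have diameter $\lessapprox\delta^{-\alpha}\ell$ and total volume $\lessapprox\Lambda^3v\leqslant\delta^{-\alpha}v$. By Lemma 3.3(ii), $|V|\ll\delta^{-\gamma/4}|W|$.

*Step 3: a longer found field.* Consider the full fields $W'\supseteq V$ on refinements, with $\operatorname{diam}W'\approx M\ell$ and $|W'|\leqslant\delta^{-\gamma/2}|W|$. Choose one whose volume has the largest exponent.

Enlarge $2\Lambda_1W'(x)$ to a comparable member of $\mathcal E$. This member contains $W(x)$ and has volume $\lessapprox\delta^{-7\gamma/8}|W|$. Its diameter is $\lessapprox\delta^{-\alpha}\ell$, and $E$ has density $\gtrapprox\delta^\alpha$ in it. By Lemma 3.3(i) its volume is $\ll\delta^{-\gamma/4}|W|$.

It follows that $W'(x)$ is near $W(x)$. It also follows, by the maximality of $W'$, that $W'$ is stable with $\zeta=\gamma/4$. By Lemma 3.4, $W'$ is found on a refinement, and it satisfies (3.4) with $Mt$ in place of $t$. ∎

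PROOF OF THEOREM 3.1: For $A\subseteq E$ put $\Phi(A)=\int_A\int_{E\setminus A}q(x,y)\,dy\,dx$. We first find a set with $\Phi(A)\ll v$, by the level set argument of Cheeger's inequality (compare [**7**]).

Let $\rho=P^N1_{A_0}$. Then $0\leqslant\rho\leqslant1$, $\rho$ is constant on cubes, and Lemma 3.2 applies to $\rho/v$. By the Cauchy-Schwarz inequality $\|\rho\|_2^2\gtrapprox v$. Since the spectrum of $P$ lies in $[0,1]$,

$$\int_{A_0}\rho\geqslant\|\rho\|_2^2,\qquad\iint q(x,y)(\rho(x)-\rho(y))^2\,dx\,dy=4\langle\rho,(I-P)\rho\rangle\leqslant\frac{2v}N.$$

Write $\int_{A_0}\rho=2\theta v$. Then $\theta\approx1$, and $\rho>\theta$ on a part of $A_0$ of volume at least $\theta v$. As $|\{\rho>\theta/2\}|\leqslant2v/\theta$, the Cauchy-Schwarz inequality gives

$$\int_{\theta/2}^{\theta}\Phi(\{\rho>\tau\})\,d\tau\leqslant(2v/\theta)^{1/2}(2v/N)^{1/2}.$$

So one of these level sets $A_1$ has $\Phi(A_1)\ll v$. It is attainable and has volume $\approx v$. Since the probability of success is $\ll1$, we have $|A_1\cap G|\ll v$.

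Put $A=A_1\setminus G$ and $U=E\setminus A$. Then $A$ is a union of cubes up to a null set, $|A\cap A_0|\approx v$, and by the symmetry of $q$,

$$\Phi(A)\leqslant\Phi(A_1)+|A_1\cap G|\ll v.\tag{3.6}$$

For $x\in A\cap A_0$ take the segment given by (H) for its cube. Let $T_k$ be the $2\delta$-neighbourhood of its initial part of relative length $2^{-k}$. There is a constant $c>0$ such that in each $T_k$ either $A$ or $U$ has density at least $c$. This holds for $U$ when $k=0$, and for $A$ when $k$ is large. Since $|T_k|\leqslant2|T_{k+1}|$, both sets have density at least $c/2$ in some $T_k$. Call it $T(x)$.

Theorem 2.3, with $F=A$, gives a tight field of bounded diameter containing $T(x)$. Theorem 3.5 then gives a found, tight, stable field $W(x)\supseteq T(x)$ on some $X\subseteq A$. We refine so that its fibres are dense.

Let $U'$ be the part of $U$ covered by the values of $W$. It is dense in $T(x)$ for each $x\in X$, so $|U'|\gtrapprox|X|$ by Theorem 2.3. By tightness $|U'|\approx v$. A jump from the fibre of a value $B$ contributes density $\gtrapprox1/v$ on $E\cap B$. Hence $U'$ is attainable.

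For $y\in U'$ let $W_1(y)$ be a value of $W$ containing $y$. This field is tight. It is also stable: the values taken on any refinement have total volume $\gtrapprox v$, so their fibres form a refinement of $X$, and enlargements of $W_1$ give enlargements of $W$.

By Theorem 3.5 there is, on a refinement, a found, tight field $W_2\supseteq W_1$ with $\operatorname{diam}W_2\approx\operatorname{diam}W_1$. By Lemma 3.3(ii) it is near $W_1$. By Lemma 3.4 we may refine so that $W_1$ is found and has dense fibres.

Each remaining value $B$ of $W_1$ now has dense subsets, one in $A$ and one in $U$, on which $p(\cdot,B)\approx1$. Hence $\Phi(A)\gtrapprox\sum|B|\gtrapprox v$, contradicting (3.6). ∎

We now return to the program (P).

PROOF OF THEOREM 1.2: By embedding $S$ in $\mathbb R^3$ we may assume $n\geqslant3$. We may also assume that $\varepsilon$ is small, since otherwise a net of $S$ can be searched.

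By (1.1), $h$ is pre-invex with kernel $\eta$. Let $x^*$ solve (P), and let $r\geqslant f^*$. Then $\varphi=\max(f-r,h)$ is 1-Lipschitz, takes values in $[0,2]$, and satisfies (1.2) with $z=y+\eta(x^*,y)$.

Choose $\delta$ of order $\varepsilon/\log(1/\varepsilon)$ with $(J+4)\delta\leqslant\varepsilon/2$. For a cube $Q$, let $\tilde\varphi(Q)$ be the least value of $\varphi$ on a fixed $\delta$-net of $S\cap(Q\times\mathbb R^{n-3})$, or $+\infty$ if that set is empty. It costs $O_n(\delta^{3-n})$ evaluations, and exceeds the true minimum by at most $\delta$.

Suppose that a point with $\varphi\leqslant s$ is known, where $s\geqslant\varepsilon/2$. Let $E_i$ consist of the cubes with $\tilde\varphi\leqslant s+i\delta$, and $G$ of those with $\tilde\varphi\leqslant s/2$. The known point supplies a cube of $E_1$.

For a cube $Q$ of $E_i$, take the segment (1.2) from a minimiser of $\varphi$ over $S\cap(Q\times\mathbb R^{n-3})$, and project it to $\mathbb R^3$. Cubes meeting it have $\tilde\varphi\leqslant s+(i+1)\delta$. Cubes meeting its last quarter have $\tilde\varphi\leqslant(s+J\delta)/4+\delta\leqslant s/2$. So (H) holds.

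By Theorem 3.1, $\delta^{-2\gamma}$ independent trials halve $s$, except with probability $\exp(-\delta^{-\gamma})$. After $O(\log(1/\varepsilon))$ halvings we have a point with $\varphi\leqslant\varepsilon/2$.

Finally, one evaluation confines $f^*$ to an interval of length $4$. Bisect on $r$ in this interval, running the above routine with its fixed budget each time. With high probability it fails only when $r<f^*$. So $O(\log(1/\varepsilon))$ runs produce a success with $r\leqslant f^*+\varepsilon/2$, and the point obtained is an $\varepsilon$-solution. The total cost is $\varepsilon^{3-n-O(\gamma)}$, and $\gamma$ is arbitrary. ∎

**Remark.** For the vector-valued programs of [**14**, Section 3], $\tau f$ is pre-invex for every $\tau$ in the dual of the ordering cone. Under the hypotheses of Section 1, Theorem 1.2 therefore applies to each such scalarisation.

## 4. Pre-invex functions and lower bounds

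In this section $S$ is the unit ball of $\mathbb R^n$, $0<\varepsilon\leqslant1/60$, and $\psi(x)=\frac18+|x|$. We hide narrow channels of descent in the cone $\psi$. Kornowski and Shamir [**6**] hide a single channel in a similar way; pre-invexity requires a straight one from every point.

Suppose that each $y\in S\setminus\{0\}$ is given a vector $u(y)$ with $|u(y)+y/|y||\leqslant\frac1{10}$. Put

$$H=\{y+\tau u(y):y\in S\setminus\{0\},\ \tau\geqslant|y|\},$$

and call $x$ *revealing* if $\operatorname{dist}(x,H)<30\varepsilon|x|$.

LEMMA 4.1. *There is a 1-Lipschitz pre-invex function $f$ on $S$, with minimum $0$, which equals $10\varepsilon\psi$ at every point that is not revealing.*

PROOF: Put $L=1/(10\varepsilon)$ and $k_y=\psi(y)/(|y|+\frac12)\leqslant\frac34$. Define

$$f_y(x)=\min_{0\leqslant\tau\leqslant|y|+1/2}\{\psi(y)-k_y\tau+L|x-y-\tau u(y)|\}.$$

Each $f_y$ is convex, non-negative and $L$-Lipschitz, and vanishes at a point of $S$. So each satisfies (1.2), and by compactness so does $f=L^{-1}\inf_yf_y$. By Theorem 1.1, $f$ is pre-invex. Also $Lf\leqslant\psi$, since $f_y(y)\leqslant\psi(y)$.

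If $Lf(x)<\psi(x)$, then for some $w=y+\tau u(y)$,

$$L|x-w|<|x|-|y|+\tfrac34\tau.$$

For $\tau\leqslant|y|$ we have $|w|\leqslant|y|-\frac9{10}\tau$. The right side is then at most $|x|-|w|$, which is impossible. So $w\in H$ and $|w|\geqslant\frac9{10}\tau-|y|$. The right side is now at most $|x|+|w|\leqslant2|x|+|x-w|$, whence $|x-w|<3|x|/L$. ∎

PROOF OF THEOREM 1.3: Count the output of a method as one more query. If a run on $10\varepsilon\psi$ meets no revealing point, then it is also a run on $f$. Such a run fails, because $10\varepsilon\psi>\varepsilon$.

(i) Let $x_1,\dots,x_m$ be the queries made on $10\varepsilon\psi$, and fix $y$. Suppose that $w=y+\tau u$, with $|u|=1$ and $\tau\geqslant|y|$, lies within $30\varepsilon|x_k|$ of $x_k$. Then $|x_k|\leqslant2|w|\leqslant4\tau$, so $u$ makes an angle $O(\varepsilon)$ with $x_k-y$. If $m\leqslant c_n\varepsilon^{1-n}$, these caps do not cover the admissible unit vectors. Hence $u(y)$ can be chosen, for every $y$, so that no query is revealing.

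(ii) Let $e$ be a random unit vector, and put $u(y)=-y/|y|\mp e/10$, with the upper sign when $\langle y,e\rangle\geqslant0$. Each $w=y+\tau u(y)\in H$ has $|\langle w,e\rangle|\geqslant\tau/10\geqslant|w|/11$. For $\varepsilon=10^{-3}$, a revealing point therefore has $|\langle x,e\rangle|\geqslant|x|/18$. A fixed non-zero point satisfies this with probability at most $2e^{-n/648}$, and a union bound gives the result.

(iii) Let $\Sigma$ be a Nikodym set, let $\Sigma_\varepsilon$ be its $\varepsilon$-neighbourhood, and put $\kappa=|\Sigma_\varepsilon|$. Constants may now depend on $n$ and $\Sigma$. We construct a random $u$ for which each point is revealing with probability $\lesssim\kappa\log(1/\varepsilon)$. This gives $\kappa\gtrsim\varepsilon^\rho/\log(1/\varepsilon)$, as required.

Write $x=(x',x_n)$. By Baire's theorem, after permuting and reflecting coordinates, there are a ball $B$ and an interval $I$ of heights strictly above $B$ with the following property. Each point of $B$ lies on a line, of bounded slope $dx'/dx_n$, whose part with $x_n\in I$ lies in $\Sigma$. For a large constant $C$, the Hardy-Littlewood maximal inequality gives $t$ in the upper half of $I$ with

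$$|\Sigma_{C\varepsilon}\cap\{|x_n-t|\leqslant r\}|\lesssim r\kappa\qquad\text{for all }r>0.\tag{4.1}$$

We send this height to infinity by the projective map $\Psi(x)=(x',1)/(t-x_n)$, a device familiar from Tao [**12**]. The lines become rays $\sigma\mapsto(\sigma b-s,\sigma)$, with $(b,t)\in\Sigma$ and $s$ bounded. They pass through all points of a cube $Q\subseteq\Psi(B)$ of side $\gtrsim1$. Let $H_0\subseteq\Psi(\Sigma)$ be the union of their parts with $\sigma\geqslant2/|I|$.

The Jacobian of $\Psi$ is $\sigma^{n+1}$. By (4.1), with $r$ of order $1/R$, the $O(\varepsilon R)$-neighbourhood of $H_0$ meets each shell $R\leqslant|x|\leqslant2R$ in volume $\lesssim\kappa R^n$. Taking $r=\varepsilon$ gives the same bound for the cone $\Gamma=\{\sigma(b,1):(b,t)\in\Sigma,\ \sigma\geqslant0\}$. Moreover $H_0$ lies within a bounded distance of $\Gamma$.

Cover the shell $\frac12<|y|\leqslant1$ by a bounded number of small affine images of $Q$, using maps which are bounded and have bounded inverses. Compress the $x'$-directions enough, and orient each image, so that its rays make angles between $0.04$ and $0.06$ with $-y$. Make the images so small that these rays enter the image of $H_0$ within distance $\frac12$.

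Let $u(y)$ be the unit direction of such a ray through $y$, and extend $u$ to $\mathbb R^n\setminus\{0\}$ by $u(2y)=u(y)$. The union of the half-lines $\{y+\tau u(y):\tau\geqslant|y|\}$ is then $\bigcup_{k\in\mathbb Z}2^{-k}H_1$. Here $H_1$ lies in the affine images of $H_0$ and misses a fixed ball about the origin.

In the shell $1\leqslant|x|\leqslant2$ only the terms with $k\geqslant-O(1)$ matter. Each term with $k\leqslant\log_2(1/\varepsilon)$ makes a set of volume $\lesssim\kappa$ revealing. All the later terms lie within $O(\varepsilon)$ of a bounded number of linear images of $\Gamma$. So the revealing points in this shell have volume $\lesssim\kappa\log(1/\varepsilon)$.

The construction is invariant under doubling. Rotate it at random, dilate it by $2^\omega$ with $\omega$ uniform in $[0,1]$, and restrict $u$ to $S$. Each point is then revealing with probability $\lesssim\kappa\log(1/\varepsilon)$. ∎
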